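# On the Trackability of Monotone Sources: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an unstable scalar Markov source can be tracked through a channel with bounded $m$-th error moment. The source follows nondecreasing Lipschitz maps, which may be nonlinear and time-varying, and its disturbances have bounded moments of all orders. It is either integer-valued or driven by additive noise with a bounded unimodal density. We show that trackability is decided by a static quantity: the error in quantizing one state given the integer part of an earlier state. This determines the minimum rate of a noiseless link. When an arbitrarily slow noiseless side link is available, it also gives necessary and sufficient conditions for random-rate links and for output-symmetric discrete memoryless channels with feedback. For bounded perturbations of $x\mapsto\lambda x$, $\lambda>1$, the last condition is a single inequality between Gallager's function and a Rényi entropy rate. The characterization fails without monotonicity.

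## I. Introduction

The information needed to track an unstable linear system is well understood. For a scalar gain $\lambda>1$ and continuously distributed disturbances with enough moments, the critical rate of a noiseless link is $\log\lambda$ [4], [5]. Random-rate links are treated in [6]. For worst-case bounded disturbances and a noisy channel, the relevant quantity is the anytime capacity at reliability $m\log\lambda$ [2], [3]. These results do not give the threshold when the dynamics are nonlinear or the disturbance law has structure. Indeed, [3] remarks that structured disturbances may need less than $\log\lambda$. For nonlinear stochastic systems, Kawan and Yüksel [8] give entropy lower bounds under small-error criteria, and achievability results for systems without process noise.

Bacinoglu, Sun and Uysal [1] posed the problem for general integer-valued processes, under the name *order $m$ moment trackability*. Using moment-entropy inequalities modeled on Arıkan's guessing inequality [9], they related trackability to the Rényi entropy of the current state and to Gallager's function. Their necessary conditions and their sufficient conditions do not meet. Their work suggests a question: can a test on the description of one state at a time guarantee a single causal code that works at all times?

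We show that the answer is yes for monotone scalar dynamics, provided that the test is applied to every time window. The source class is given in Definition 1. The contributions are the following.

- We find the minimum rate of a noiseless link for every source in this class (Corollary 1). No stationarity is assumed.
- Allowing a noiseless side link of arbitrarily small rate, we give necessary and sufficient conditions for links with an arbitrary bounded rate process (Theorem 1). We do the same for output-symmetric discrete memoryless channels (DMCs) with feedback (Theorem 2).
- For bounded perturbations of $x\mapsto\lambda x$, we reduce Theorem 2 to one Rényi–Gallager inequality (Theorem 3). Its parameter satisfies $\rho^*\ge m$, whereas the conditions in [1] use $\rho\le m$.
- For bounded disturbances we give a sufficient condition in terms of anytime capacity, with no side link (Corollary 2). We also show that monotonicity cannot be dropped (Proposition 1).

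The closest earlier results on the source side concern special laws. When the state is an expansion in i.i.d. digits, the rate in Theorem 3 is essentially the fixed-delay source coding bound of Chang and Sahai [10], which goes back to Jelinek [11]. The equation for $\rho^*$ is then the quantization dimension equation of Graf and Luschgy [12], extended to conformal systems in [13]. The side link and the list-decoding protocol used below are due to Sahai [7]. Our source code draws on median bisection [14] and on recovery from quantizer overflow [15]. The new step is to bisect the optimal quantizers of all future times and all sizes at once.

## II. System Model

Logarithms are to base 2. We write $Z_t=\lfloor X_t\rfloor$ and $X_{s:t}=(X_s,\dots,X_t)$. The distance from $x$ to a set $S$ is $d(x,S)$. The order $m>0$ is fixed. The letter $C$ denotes constants that do not depend on time indices.

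**Definition 1.** A real process with $X_0\in[0,1)$ and
$$X_{t+1}=f_t(X_t)+W_t$$
is a *monotone source* if the following hold.

- **(A1)** Each $f_t:\mathbb R\to\mathbb R$ is deterministic, nondecreasing and $L$-Lipschitz, where $L\ge1$.
- **(A2)** For each $p>0$ there is $M_p<\infty$ with $\mathbb E[|W_t|^p\mid X_{0:t}]\le M_p$ a.s. for all $t$.
- **(A3)** Either (a) $\{X_t\}$ is an integer-valued Markov chain, possibly time-inhomogeneous, or (b) $W_t=g_t(X_t)+\xi_t$ for measurable functions $g_t$, where the $\xi_t$ are i.i.d., independent of $X_0$, and have a bounded unimodal density.

Gaussian and uniform noise are allowed. Since $W_t$ may depend on $X_t$, the dynamics need only be monotone up to a bounded error.

Put $f_{s,t}=f_{t-1}\circ\cdots\circ f_s$. For a window $s<t$ we write $n=t-s$. By induction,
$$|X_t-f_{s,t}(x)|\le L^{n}\Big(|X_s-x|+\sum_{i=s}^{t-1}|W_i|\Big).\tag{1}$$
Hence there are constants $A_p\ge2$ with
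$$\mathbb E\big[|X_t-f_{s,t}(Z_s)|^p\mid X_{0:s}\big]\le A_p^{\,n}.\tag{2}$$

**Definition 2.** The source is *trackable* over a channel if some causal encoder makes it order $m$ moment trackable, in the sense of [1], from the channel outputs $Y_1,Y_2,\dots$. That is, there are estimates $\hat X_t$ based on $Y_{1:t}$ with
$$\sup_t\mathbb E|X_t-\hat X_t|^m<\infty .$$
Common randomness, independent of the source and the channel, is allowed.

A *link* is specified by a random sequence of integers $b_t\in[0,\bar b]$ that is independent of the source and otherwise arbitrary. In slot $t$ the encoder knows $X_{0:t}$ and $b_{1:t-1}$ and offers $\bar b$ bits. The decoder receives the first $b_t$ of them. We put $B(s,t)=b_{s+1}+\dots+b_t$. The *rate-$R$ link* has $b_t=\lfloor Rt\rfloor-\lfloor R(t-1)\rfloor$.

We also consider a DMC $P(y|a)$ with finite input alphabet $\mathcal A$, finite output alphabet and noiseless output feedback. We assume that it is output-symmetric in the sense of [16, p. 94], and write
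$$E_0(\rho)=-\log\sum_y\Big(\frac1{|\mathcal A|}\sum_aP(y|a)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_{sp}(r)=\sup_{\rho\ge0}\,[E_0(\rho)-\rho r].$$

**Definition 3.** The source is trackable over the *fortified* channel if, for every $\gamma>0$, it is trackable over the channel used in parallel with a rate-$\gamma$ link.

Two simple facts are used throughout. First, by (1), a bounded decoding delay does not affect trackability. Second, finitely many streams, the $i$-th producing at most $\gamma_in+C$ bits in any $n$ slots, can share a link of rate $\sum_i\gamma_i$ with bounded delay.

## III. Main Results

### A. Necessary and Sufficient Conditions for Trackability

For $N\ge1$, define the *window quantization error*
$$V_{s,t}(N)=\inf_S\ \mathbb E\big[d(X_t,S(Z_s))^m\big],$$
where $S$ assigns to each integer a nonempty set of at most $N$ real points. This quantity depends only on the law of $(Z_s,X_t)$. By (2), $V_{s,t}(N)\le A_m^n$. Its exponent
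$$v(r)=\limsup_{n\to\infty}\frac1n\log\Big(1+\sup_sV_{s,s+n}(2^{nr})\Big)$$
is finite, nonnegative and nonincreasing in $r$.

**Theorem 1.** *A monotone source is trackable over a fortified link if and only if, for every $\epsilon>0$,*
$$\sup_{s<t}\ \mathbb E\Big[V_{s,t}\big(2^{B(s,t)+\epsilon(t-s)}\big)\Big]<\infty.\tag{3}$$

*Proof.* See Appendix A.

The quantizers for different windows in (3) may be unrelated to each other. The first lemma merges them into one causal code. The second shows that knowledge of the earlier past is of little help in quantizing $X_t$.

**Lemma 1.** *Assume (A1) and (A2). Suppose that for some $\epsilon>0$ and all $s<t$,*
$$\mathbb E\big[V_{s,t}(2^{B(s,t)+\epsilon n})\big]\le C\,2^{\epsilon mn/4}.\tag{4}$$
*Then the source is trackable over the link together with a side link of rate $3\epsilon$.*

*Proof.* See Appendix B.

**Lemma 2.** *For a monotone source there is a constant $C$ with the following property. Let $s<t$, and let $S$ be a nonempty set of at most $N$ points determined by $X_{0:s-1}$ and by randomness independent of the source. Then*
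$$V_{s,t}(CnN)\le C\big(1+\mathbb E[d(X_t,S)^m]\big).$$

*Proof.* See Appendix C.

For fixed-rate links no side link is needed.

**Corollary 1.** *Let $R_m=\inf\{r>0:v(r)=0\}$. A monotone source is trackable over the rate-$R$ link if $R>R_m$, and is not trackable over it if $R<R_m$.*

*Proof.* Let $R_m<r<R$ and $\epsilon=(R-r)/3$. Since $v(r)=0$, the rate-$r$ link satisfies (4). That link and the side link of Lemma 1 fit together into the rate-$R$ link. Conversely, trackability at rate $R$ implies (3), so $v(R+2\epsilon)=0$ for all $\epsilon>0$. ∎

For a noisy channel, the whole function $v$ enters the condition.

**Theorem 2.** *A monotone source is trackable over a fortified output-symmetric DMC with feedback if and only if*
$$v(r')\le E_{sp}(r)\qquad\text{for all }0<r<r'.\tag{5}$$
*In particular, (5) is necessary without the side link, with or without feedback.*

*Proof.* See Appendix D.

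Informally, the channel behaves like a rate-$r$ link for $n$ slots with probability $2^{-nE_{sp}(r)}$, and the error moment is then $2^{nv(r)}$. Theorem 2 says that on a fortified channel these events are the only obstruction.

### B. Rényi Entropy and Gallager's Function

Call a monotone source *uniformly expanding* if $f_t(x)=\lambda x$ with $\lambda>1$, and $|W_t|\le K$ for a constant $K$. The law of $W_t$ may still depend on $t$ and on $X_t$. For $\rho>0$ define
$$h(\rho)=\limsup_{n\to\infty}\frac1n\sup_sH_{\frac1{1+\rho}}(Z_{s+n}\mid Z_s),$$
where
$$H_{\frac1{1+\rho}}(Z'\mid Z)=\frac1\rho\log\mathbb E\Big[\Big(\sum_zP_{Z'|Z}(z|Z)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big]$$
is Arimoto's conditional Rényi entropy.

**Theorem 3.** *Let the source be uniformly expanding. If $h\equiv0$, then $R_m=0$. Otherwise the equation*
$$\rho\,h(\rho)=m\log\lambda\tag{6}$$
*has a unique solution $\rho^*$. It satisfies $\rho^*\ge m$, and*
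$$v(r)=\max\{0,\ m\log\lambda-\rho^*r\}\quad(r>0),\qquad R_m=h(\rho^*).$$
*The source is then trackable over a fortified output-symmetric DMC with feedback if and only if*
$$\frac{E_0(\rho^*)}{\rho^*}\ \ge\ h(\rho^*).\tag{7}$$

*Proof.* See Appendix E.

For the rate-$R$ source of [1], $h\equiv R$ and $\rho^*=m$. Then (7) is the inequality $E_0(m)/m\ge R$ of [1, Corollary 2].

In general the order shifts. Take $X_0=0$, $\lambda=2$, i.i.d. Bernoulli$(0.1)$ disturbances and $m=2$. Then $\rho^*\approx2.49$ and $R_2\approx0.80$. For comparison, the Shannon entropy rate is about $0.47$, $h(2)\approx0.77$, and $\log\lambda=1$.

For a nonlinear example, let $F$ be $C^2$ with $F'>1$, $F(0)=0$ and $F(x+1)=F(x)+\lambda$, where $\lambda\ge2$ is an integer. Let $X_t=\lfloor F^t(U)\rfloor$ with $U$ uniform on $[0,1)$. This counts the turns made by an orbit of an expanding circle map. It is a Markov chain because $X_t=\lfloor X_{t+1}/\lambda\rfloor$. Bounded distortion gives
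$$\rho h(\rho)=(1+\rho)\,\mathcal P\big(1/(1+\rho)\big),$$
where $\mathcal P(\beta)$ is the topological pressure of $-\beta\log F'$. It is standard [17] that $\mathcal P(0)=\log\lambda$, that $\mathcal P(1)=0$, and that $-\mathcal P'(1)$ is the metric entropy of the absolutely continuous invariant measure. Thus $R_m$ tends to this metric entropy as $m\to0$, and to the topological entropy as $m\to\infty$.

### C. Anytime Capacity and the Role of Monotonicity

Following [3, Definition 3.2], $C_{\rm any}(\alpha)$ is the supremum of the rates of codes with the following property. For every message sequence, the probability that some bit from slots $1,\dots,t-i$ is decoded incorrectly at time $t$ is at most $C2^{-\alpha i}$.

**Corollary 2.** *A monotone source with $|W_t|\le K$ is trackable over any channel that satisfies $C_{\rm any}(\alpha)>R_m$ for some $\alpha>m\log L$.*

*Proof.* See Appendix F.

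Sahai [7, Theorems 3.3 and 3.4] showed that anytime codes with feedback approach rate $E_0(\rho)/\rho$ and reliability $E_0(\rho)$ on two kinds of channels: the binary erasure channel, and output-symmetric DMCs with positive zero-error capacity. On these channels, strict inequality in (7) therefore suffices without a side link. For example, take erasure probability $p$ and a uniformly expanding source with $h\not\equiv0$. With feedback, the source is trackable if
$$\lambda^m\big(p+(1-p)2^{-\rho^*}\big)<1,$$
and it is not trackable if the left side exceeds 1.

The order-preserving assumption is essential for the reduction to windows.

**Proposition 1.** *For each $m>0$ there is an integer-valued source that satisfies Definition 1 except for the monotonicity of $f_t$, has $v(r)=0$ for all $r>0$, and is not trackable over any rate-$R$ link with $R<1$.*

*Proof.* See Appendix G.

## IV. Conclusion

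For monotone sources, real-time tracking needs no more rate than separate descriptions of single states over each window. For uniformly expanding sources on fortified symmetric channels with feedback, a Rényi–Gallager inequality of the kind sought in [1] is both necessary and sufficient, at the order fixed by (6). We have not treated vector sources, or observation processes fixed in advance. For a general DMC without a side link, our conditions need not coincide.

## Appendix

### A. The Proof of Theorem 1

Sufficiency is Lemma 1 with $\epsilon=\gamma/3$.

For necessity, take a tracking code with a side link of rate $\epsilon/2$, and condition on the sequence $b=(b_t)$. Let $S$ be the set of values that $\hat X_t$ can take as the bits received in slots $s,\dots,t$ vary. This set is determined by $X_{0:s-1}$ and the common randomness, and $|S|\le C2^{B(s,t)+\epsilon n/2}$. For $n$ above a constant, Lemma 2 gives
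$$V_{s,t}(2^{B(s,t)+\epsilon n})\le C\big(1+\mathbb E[|X_t-\hat X_t|^m\mid b]\big).$$
Now average over $b$. Shorter windows are covered by (2). ∎

### B. The Proof of Lemma 1

Divide the side link into a rate-$2\epsilon$ link and one *control bit* at each multiple of $\ell=\lceil1/\epsilon\rceil$. The bits of the rate-$2\epsilon$ link and of the main link are *data bits*, taken in this order within each slot. Slots $s+1,\dots,t$ carry at least $B(s,t)+2\epsilon n-1$ data bits. Each slot carries at most a constant number $b'$ of them.

**Step 1: Marks.** For $s<t$ and integers $k\ge0$, choose sets $S_{s,t,k}(z)$ of at most $2^k$ points with
$$\mathbb E\big[d(X_t,S_{s,t,k}(Z_s))^m\big]\le V_{s,t}(2^k)+1 .$$
Then add the point $f_{s,t}(z)$ to $S_{s,t,k}(z)$.

Put $\eta_n=2^{-\epsilon n/2}$ and $c_n=L^n(1+n2^n)$. Let $J_n$ be the least integer with $\eta_n(1+\eta_n)^{J_n}>c_n$, so that $J_n\le Cn/\eta_n$. Define
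$$\Theta_{s,t,k}(z)=\big\{y,\ y\pm\eta_n(1+\eta_n)^j:\ y\in S_{s,t,k}(z),\ 0\le j\le J_n\big\}.$$
This set has at most $Cn2^{k+\epsilon n/2}$ points.

Suppose that $d(x,S_{s,t,k}(z))\le c_n$, and that $I\ni x$ is a closed interval with no point of $\Theta_{s,t,k}(z)$ in its interior. Then $I$ lies in one gap of the grid around the point $y$ nearest to $x$. Therefore
$$|I|\le\eta_n\max\{1,\ d(x,S_{s,t,k}(z))\}.\tag{8}$$

For fixed $(s,z)$, a *mark* is a triple $(t,k,\theta)$ with $\theta\in\Theta_{s,t,k}(z)$. Give it the weight
$$\frac1{n^2(k+1)^2\,|\Theta_{s,t,k}(z)|}.$$
The total weight is $(\pi^2/6)^2<3$.

**Step 2: The code.** Extend each $f_t$ continuously to $[-\infty,\infty]$. The code runs in epochs. An epoch has an *origin* $s$ and a *start* $\sigma\ge s$, which is a multiple of $\ell$. At the end of slot $\sigma$ both terminals know $(s,Z_s)$, and they use the marks of this pair. The first epoch has $s=\sigma=0$.

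The encoder keeps a *bracket* $[x^-,x^+]$, which equals $[-\infty,\infty]$ at the end of slot $\sigma$. At the beginning of each later slot $u$, it replaces both endpoints by their images under $f_{u-1}$. If $X_u$ lies outside the result, the epoch *exits* at time $u$. Otherwise the data bits of the slot are used one by one as follows.

Call a mark $(t,k,\theta)$ *alive* if $t\ge u$ and
$$f_{u,t}(x^-)<\theta<f_{u,t}(x^+).$$
By continuity, each alive mark has a *position* $x\in(x^-,x^+)$ with $f_{u,t}(x)=\theta$. Choose one by a fixed rule. Let $c$ be a weighted median of these positions. The bit tells whether $X_u\le c$, and the bracket becomes $[x^-,c]$ or $[c,x^+]$ accordingly. If no mark is alive, the bracket is kept.

By monotonicity, a mark that is alive for $[x^-,c]$ has position less than $c$. Likewise, a mark that is alive for $[c,x^+]$ has position greater than $c$. Hence **each data bit at least halves the alive weight**. Passing to the next slot creates no alive marks.

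Until the exit, the control bit is 0. After an exit at time $s'$, the control bits carry a 1 followed by a prefix-free report. The report gives $s'$ (one of $\ell$ values), the endpoint $x^\pm$ that was crossed, and the integer $Z_{s'}-\lfloor x^\pm\rfloor$. The bracket contains $f_{s'-1}(X_{s'-1})$. So the crossed endpoint is finite, and this integer has magnitude at most $|W_{s'-1}|+1$.

The decoder recomputes the endpoint from the data bits sent before slot $s'$, and thus learns $Z_{s'}$. Data bits from slot $s'$ until the end of the report are ignored. The next epoch has origin $s'$ and starts when the report ends. Using a prefix-free integer code of logarithmic length, every epoch after the first satisfies
$$\sigma-s\le C_0\log(2+|W_{s-1}|).\tag{9}$$

**Step 3: Error within an epoch.** Call $u$ *regular* if it is at or after the start of some epoch and before the exit of that epoch. For such $u$, the bracket at the end of the slot contains $X_u$. Let $\tilde X_u$ be the point of the bracket nearest to $f_{s,u}(Z_s)$, where $s$ is the origin. Put $\Delta_u=|X_u-\tilde X_u|$ for regular $u$, and $\Delta_u=0$ otherwise. For regular $u$, the error $\Delta_u$ is at most the bracket length, and also at most $|X_u-f_{s,u}(Z_s)|$.

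Fix $\delta\in(0,1]$ with $b'C_0\delta\le\epsilon/4$. With $n=u-s$, call $(s,u)$ *calm* if $|W_i|\le2^{\delta n}$ for $\max\{0,s-1\}\le i<u$. Let $u$ be regular with origin $s$, and let $(s,u)$ be calm. By (9), at most $\epsilon n/4+C$ data bits were lost between $s$ and the start of the epoch. So the alive weight at the end of slot $u$ is at most
$$C\,2^{-B(s,u)-7\epsilon n/4}.$$

Take $k=\lceil B(s,u)+\epsilon n\rceil$. Every mark $(u,k,\theta)$ has weight at least
$$C^{-1}n^{-5}\,2^{-B(s,u)-3\epsilon n/2}.$$
Hence there is a constant $n_0$ such that none of these marks is alive when $n\ge n_0$. Calmness and (1) also give $|X_u-f_{s,u}(Z_s)|\le c_n$, so (8) applies to the bracket. Summing over the possible origins,
$$\Delta_u^m\le\sum_{s<u}\eta_n^m\Big(1+d(X_u,S_{s,u,k}(Z_s))^m\Big)+\sum_{s\le u}|X_u-f_{s,u}(Z_s)|^m\,\mathbf 1\{n<n_0\text{ or }(s,u)\text{ not calm}\}.$$

For each fixed $s$, the index $k$ is independent of the source. By (4), the corresponding term of the first sum has expectation at most $C2^{-\epsilon mn/4}$.

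By (A2), the pair $(s,u)$ fails to be calm with probability at most $(n+1)M_p2^{-p\delta n}$. Take $p$ large and use (2) with the Cauchy–Schwarz inequality. The corresponding term of the second sum then has expectation at most $C2^{-n}$. Thus $\sup_u\mathbb E\Delta_u^m<\infty$.

**Step 4: Error at all times.** At time $t$, let $u$ be the last regular multiple of $\ell$ that does not exceed $t$. The decoder knows $u$ and $\tilde X_u$, and outputs $\hat X_t=f_{u,t}(\tilde X_u)$. Either $t-u<\ell$, or an exit occurred in $(u,u+\ell]$ and its report is unfinished. By (9), the event
$$\mathcal E_{u,t}=\Big\{t-u\le\ell+C_0\log\big(2+\max_{u\le i<u+\ell}|W_i|\big)\Big\}$$
holds in both cases. So (1) gives
$$|X_t-\hat X_t|^m\le\sum_{u\le t}(1+\Delta_u)^m\,L^{m(t-u)}\Big(1+\sum_{i=u}^{t-1}|W_i|\Big)^m\mathbf 1_{\mathcal E_{u,t}}.$$

Condition on $X_{0:u}$ and $b$, which determine $\Delta_u$. By (A2), for every $p$ the conditional probability of $\mathcal E_{u,t}$ is at most a constant times $2^{-p(t-u)/C_0}$. For large $p$, Cauchy–Schwarz bounds the expectation of the $u$-th term by $C2^{-(t-u)}\,\mathbb E(1+\Delta_u)^m$. The sum is bounded uniformly in $t$. ∎

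### C. The Proof of Lemma 2

Let $D=\mathbb E[d(X_t,S)^m]$. If $s=0$ or (A3)(a) holds, then $S$ and $X_t$ are independent given $Z_s$. For each value of $Z_s$, choose a realization of $S$ whose error is at most the conditional average. This gives $V_{s,t}(N)\le D$.

Now assume (A3)(b) and $s\ge1$. Let $\varphi$ be the noise density and let $\tau$ be half its essential supremum. Given $X_{0:s-1}$ and $S$, the state $X_s$ has density $\varphi(\cdot-\mu)$, where $\mu$ is a function of $X_{s-1}$. For a fixed set $S'$, put $\psi(S',x)=\mathbb E[d(X_t,S')^m\mid X_s=x]$.

Let $\nu$ be the product of the law of $(\mu,S)$ and Lebesgue measure on $(0,\tau)$. For $\omega=(\mu,S_\omega,y)$, let $I_\omega=\mu+\{\varphi>y\}$. By unimodality this is an interval. Its length is at least $1/M$ for a fixed integer $M$. Since $\varphi/2\le\min\{\varphi,\tau\}\le\varphi$ almost everywhere,
$$\int|I_\omega|\,d\nu\le1,\qquad\int\!\!\int_{I_\omega}\psi(S_\omega,x)\,dx\,d\nu\le D.\tag{10}$$
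For the same reason, the density of $X_s$ lies between $\nu\{\omega:x\in I_\omega\}$ and twice that value.

Cut the line into cells $\Gamma=[i/M,(i+1)/M)$. If $I_\omega\cap\Gamma$ has positive length, then up to endpoints it is an initial or a final segment of $\Gamma$. Divide these $\omega$ into two classes accordingly.

Consider one class $\Omega$ of positive measure. As $\nu$ has no atoms, we can split $\Omega$ into sets $\Omega_1,\Omega_2,\dots$ with $\nu(\Omega_j)=2^{-j}\nu(\Omega)$, in order of nondecreasing segment length. Choose $\omega_j\in\Omega_j$ for which $\int_{I_\omega\cap\Gamma}\psi(S_\omega,x)\,dx$ is at most its average over $\Omega_j$. The segment of $\omega_{j+1}$ contains all the segments from $\Omega_j$. Therefore
$$\int_{\Omega_j}\!\int_{I_\omega\cap\Gamma}\psi(S_{\omega_{j+1}},x)\,dx\,d\nu\le2\int_{\Omega_{j+1}}\!\int_{I_\omega\cap\Gamma}\psi(S_\omega,x)\,dx\,d\nu.\tag{11}$$

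Let $J=\lceil n\log A_m\rceil$. Let $S'(z)$ consist of $f_{s,t}(z)$ and the sets $S_{\omega_2},\dots,S_{\omega_{J+1}}$ from both classes of every cell in $[z,z+1)$. Then $|S'(z)|\le1+2MJN$. By (2), $\psi(S'(\lfloor x\rfloor),x)\le A_m^n$ for almost every value $x$ of $X_s$.

Use (11) on $\Omega_1,\dots,\Omega_J$, and the bound $A_m^n$ on the remaining sets $\Omega_j$. The sum of $\nu(\Omega)/M$ over all cells and classes is at most $\int(|I_\omega|+2/M)\,d\nu\le3$. With (10) we obtain
$$\mathbb E[d(X_t,S'(Z_s))^m]\le2\big(2D+3A_m^n2^{-J}\big)\le4D+6.\qquad∎$$

### D. The Proof of Theorem 2

**Necessity.** Fix $r>0$ with $E=E_{sp}(r)<\infty$. For output-symmetric channels, the sphere-packing and Haroutunian exponents coincide [7, Section II-A]. This means that there is a channel $\tilde P$ of capacity at most $r$ with $D(\tilde P(\cdot|a)\|P(\cdot|a))\le E$ for all $a$. Its capacity-achieving output law $q$ satisfies $D(\tilde P(\cdot|a)\|q)\le r$ for all $a$.

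Take a tracking code with a side link of rate $\epsilon$, and fix $s<t$. Let $U$ collect $X_{0:s-1}$, the common randomness, and the outputs before slot $s$. It is a function of $X_{0:s-1}$ and of randomness independent of the source.

Condition on $(U,X_{s:t})$. The encoder is now a fixed feedback strategy, and $\hat X_t$ is a function of the string $y$ of DMC outputs in slots $s,\dots,t$. Let $\pi$ and $\tilde\pi$ be the laws of $y$ under $P$ and $\tilde P$, and let $\bar q$ be the product law with marginal $q$. Put
$$\Delta^m=2^{n(E+\epsilon)}\,\mathbb E\big[|X_t-\hat X_t|^m\mid U,X_{s:t}\big],\qquad\mathcal G=\{y:|X_t-\hat X_t|\le\Delta\}.$$
By Markov's inequality, $\pi(\mathcal G^c)\le2^{-n(E+\epsilon)}$.

Under $\tilde\pi$, the variables $\log(\tilde\pi/\pi)$ and $\log(\tilde\pi/\bar q)$ are sums of at most $n+1$ bounded increments. Their conditional means are at most $E$ and $r$, respectively. For large $n$, Chebyshev's inequality for martingales gives a set $\mathcal T$ with $\tilde\pi(\mathcal T)\ge3/4$ on which the two sums are at most $n(E+\epsilon/2)$ and $n(r+\epsilon/2)$. Then $\tilde\pi(\mathcal T\setminus\mathcal G)\le2^{-n\epsilon/2}\le1/4$, and so
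$$\bar q(\mathcal G)\ge\tfrac12\,2^{-n(r+\epsilon/2)}.$$

Independently draw $\lceil2^{n(r+\epsilon)}\rceil$ strings from $\bar q$. All of them miss $\mathcal G$ with probability at most $\exp(-2^{n\epsilon/2-1})$. Let $S$ contain every estimate that the decoder would form from $U$, one of these strings, and arbitrary side-link bits in slots $s,\dots,t$. Add the point $f_{s-1,t}(Z_{s-1})$, or $f_{0,t}(0)$ if $s=0$. Then $|S|\le C2^{n(r+2\epsilon)}$ and
$$\mathbb E[d(X_t,S)^m]\le C2^{n(E+\epsilon)}+A_m^{n+1}\exp(-2^{n\epsilon/2-1}).$$
Lemma 2 gives $v(r+3\epsilon)\le E+\epsilon$. Letting $\epsilon\to0$ proves (5).

**Sufficiency.** We turn the DMC into a link that satisfies (4). Given $\gamma$, put $\epsilon=\gamma/5$, $\delta=\epsilon m/16$, $r_j=j\epsilon/2$ and $v_j=v(r_{j+1})$. Choose $j_0\ge1$ with $r_{j_0}\ge\log|\mathcal A|$. Then $E_{sp}(r_{j_0})=0$, so $v_{j_0}=0$ by (5). Also by (5), for $1\le j\le j_0$ there is $\rho_j\ge0$ with
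$$E_0(\rho_j)-\rho_jr_j\ge v_j-\delta.$$
Fix an integer $Q\ge\max\{1,\rho_1,\dots,\rho_{j_0}\}$ and an integer $T\ge\lceil\log(Q+1)\rceil/\epsilon$.

Send packets of $\kappa$ bits one after another. Each packet uses a fresh random codebook of $2^\kappa$ infinite words with i.i.d. uniform letters. After every $T$ channel uses, the encoder checks through the feedback whether fewer than $Q$ other words are at least as likely as the true word. If so, it reports the rank of the true word on the side link and starts the next packet. Otherwise it reports "continue". These reports use rate at most $\epsilon$.

In addition, every $\lceil\kappa/\epsilon\rceil$ slots the packet in progress is copied to the side link. This also uses rate at most $\epsilon$. The decoder therefore learns the start time and the content of each packet within a bounded delay of its start.

Up to this delay, we have a link with $b_t=\kappa$ when a packet starts in slot $t$, and $b_t=0$ otherwise. By the symmetry of the codebooks, the packet durations $\tau$ are i.i.d. and independent of the source. For $0\le\rho\le Q$,
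$$\Pr(\tau>iT)\le2^{\rho\kappa-iTE_0(\rho)}.$$
This is the list-decoding bound of [16, Problem 5.20]. To see it, let $\beta$ be the conditional probability that one other word is at least as likely as the true word. At least $Q$ words have this property with probability at most $\min\{1,(2^\kappa\beta)^Q\}\le(2^\kappa\beta)^\rho$. Gallager's argument gives $\mathbb E\beta^\rho\le2^{-iTE_0(\rho)}$.

Suppose that $\theta=E_0(\rho_j)-\delta>0$. Summing over $i$ gives $\mathbb E2^{\theta\tau}\le C_12^{\rho_j\kappa}$, with $C_1\ge1$ independent of $\kappa$. Let $u\le s+1$ be the start of the packet in progress in slot $s+1$. If $B(s,t)\le r_jn$, then the first $\lfloor r_jn/\kappa\rfloor+1$ packets from time $u$ last at least $t-u+1$ slots. The union and Chernoff bounds give
$$\Pr(B(s,t)\le r_jn)\le\sum_{u\le s+1}(C_12^{\rho_j\kappa})^{r_jn/\kappa+1}\,2^{-\theta(t-u+1)}\le C2^{-n(v_j-3\delta)},$$
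once $\kappa$ is so large that $r_j\log C_1\le\kappa\delta$ for all $j\le j_0$. If $\theta\le0$, then $v_j\le2\delta$ and the final bound is trivial.

When $B(s,t)\ge r_{j-1}n$, we have $B(s,t)+\epsilon n\ge r_{j+1}n$. Also $V_{s,t}(2^{nr_{j+1}})\le C2^{n(v_j+\delta)}$. Hence
$$\mathbb E\big[V_{s,t}(2^{B(s,t)+\epsilon n})\big]\le C2^{\delta n}+\sum_{j=1}^{j_0}\Pr(B(s,t)\le r_jn)\,C2^{n(v_j+\delta)}\le C2^{4\delta n}.$$
This is (4). Lemma 1 uses the remaining side rate $3\epsilon$. ∎

### E. The Proof of Theorem 3

With $K_1=1+K/(\lambda-1)$, we have
$$|X_t-\lambda^{t-u}Z_u|\le K_1\lambda^{t-u}\qquad(u\le t).\tag{12}$$
Let $G_{s,j}$ be the rank of $Z_{s+j}$ in order of decreasing probability given $Z_s$. By (12), there are $M\le C\lambda^j$ candidates. Arıkan's inequalities [9, Theorem 1 and Proposition 4] state that
$$(1+\ln M)^{-\rho}\,2^{\rho H}\le\mathbb E\,G_{s,j}^\rho\le2^{\rho H},\qquad H=H_{\frac1{1+\rho}}(Z_{s+j}\mid Z_s).$$
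Consequently
$$\Lambda(\rho):=\rho h(\rho)=\limsup_j\frac1j\log\sup_s\mathbb E\,G_{s,j}^\rho .$$
This function is convex, and $0\le\Lambda(\rho)\le\rho\log\lambda$. Unless it vanishes identically, (6) has a unique root $\rho^*\ge m$, and $\Lambda(\rho)-m\log\lambda$ has the sign of $\rho-\rho^*$. If $\Lambda\equiv0$, put $\rho^*=\infty$.

**Upper bound on $v$.** Let $N=\lfloor2^{nr}/(n+1)\rfloor$, with $n$ large. Given $Z_s=z$, use the point $\lambda^nz$. For each $1\le j\le n$, also use the points $\lambda^{n-j}y$, where $y$ runs over the $N$ most likely values of $Z_{s+j}$. If $j$ is the first index with $G_{s,j}>N$, the error is at most $K_1\lambda^{n-j+1}$ by (12). If there is no such index, it is at most $K_1$. For $\rho<\rho^*$, Markov's inequality gives
$$V_{s,s+n}(2^{nr})\le C+C\lambda^{mn}N^{-\rho}\sum_{j\ge1}\lambda^{-mj}\,\mathbb E\,G_{s,j}^\rho\le C+C\lambda^{mn}N^{-\rho}.$$
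Let $\rho\uparrow\rho^*$. This proves the upper bound and settles the case $h\equiv0$.

**Lower bound on $v$.** Suppose that $v(r)<w<m\log\lambda$. For all $s$ and $n$ there is then a quantizer $S$ with at most $2^{nr}$ points and error moment at most $C2^{nw}$.

Let $j\le n$. If $d(X_{s+n},S(Z_s))<\lambda^{n-j}$, then (12) puts $Z_{s+j}$ within $K_1+1$ of the set $\lambda^{j-n}S(Z_s)$. So $Z_{s+j}$ belongs to a list of at most $C_22^{nr}$ integers determined by $Z_s$. No list of this size is more probable than the list of the most likely values. Therefore
$$\Pr(G_{s,j}>C_22^{nr})\le C2^{nw}\lambda^{-m(n-j)}=C\lambda^{mj}\,2^{-nr\rho_0},\qquad\rho_0=\frac{m\log\lambda-w}r.$$
Taking $C\ge1$, this also holds for $0\le n<j$, since the right side is then at least 1.

Summing the tail over $n$ gives $\mathbb E\,G_{s,j}^\rho\le C\lambda^{mj}$ for each $\rho<\rho_0$. Hence $\Lambda(\rho)\le m\log\lambda$ for these $\rho$, and $\rho_0\le\rho^*$. Thus $w\ge m\log\lambda-\rho^*r$, which proves the formula for $v$. It follows that $R_m=m\log\lambda/\rho^*=h(\rho^*)$.

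**The channel condition.** Since $E_{sp}\ge0$, condition (5) becomes
$$m\log\lambda\le\inf_{r>0}\,[E_{sp}(r)+\rho^*r].$$
The function $E_0$ is concave and nondecreasing, so this infimum equals $E_0(\rho^*)$. Dividing by $\rho^*$ gives (7). ∎

### F. The Proof of Corollary 2

Choose an anytime code of reliability $\alpha$ and rate $R>R_m$. Feed it the bits of the source code of Corollary 1.

We first note that, from correct bits, the source decoder can compute intervals $I_t\ni X_t$ with $\sup_t\mathbb E|I_t|^m<\infty$. At a regular time $u$ with origin $s$ and $n=u-s$, intersect the bracket with the interval of radius $L^n(1+nK)$ around $f_{s,u}(Z_s)$. All long windows are calm, so Step 3 of Appendix B bounds the $m$-th moment of the length. The lag in Step 4 is now bounded. We cover it, and the multiplexing delay, by applying the maps $\Phi_t(I)=f_t(I)+[-K,K]$.

Set $I_0=I'_0=[0,1]$ and $I'_{t+1}=\Phi_t(I'_t)\cap I_{t+1}$. If the supplied bits make this intersection empty or undefined, set $I'_{t+1}=\Phi_t(I'_t)$. With correct bits, $X_t\in I'_t\subseteq I_t$. At time $t$, the receiver recomputes $I'_t$ from its current estimates of all the bits and outputs any point of it.

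Let $i\ge0$ be the least integer such that the bits of slots $1,\dots,t-i$ are all correct. Both $X_t$ and the output lie in the image of the true $I'_{t-i}$ under $\Phi_{t-1}\circ\cdots\circ\Phi_{t-i}$. So the error is at most $L^i(|I_{t-i}|+2Ki)$. Given the source, each value $i$ has probability at most $C2^{-\alpha i}$. Since $\alpha>m\log L$, the error moments are bounded. ∎

### G. The Proof of Proposition 1

Divide time into phases $k=1,2,\dots$, and number the times of phase $k$ as $0,\dots,k^2+k$. The state is 0 at time 0 of each phase. With probability $p_k=\min\{1,k2^{-km}\}$ the phase is *active*, and the state moves to 1. Otherwise it stays at 0 throughout the phase. From time 1 of an active phase onward, the state follows
$$X_{t+1}=2\min\{X_t,\ 2^k+1-X_t\}-w_t,$$
where the $w_t$ are independent fair bits. Take $f_t$ to be this tent map, except that $f_t\equiv0$ on the steps into and out of time 0 of a phase. Then $L=2$ and $|W_t|\le1$.

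Let $t$ lie in phase $k$, and use the two points $0$ and $f_{s,t}(Z_s)$. By (1),
$$V_{s,t}(2)\le p_k\min\{2^k,4^n\}^m\le Cn.$$
Hence $v(r)=0$ for all $r>0$.

Now suppose that the source is trackable at rate $R$, and condition on phase $k$ being active. At each of the last $k^2$ times of the phase, $X_t$ is uniform on $\{1,\dots,2^k\}$. The bit $\mathbf 1\{X_t>2^{k-1}\}$ is independent of $\min\{X_t,2^k+1-X_t\}$, and hence of all later states. So these $k^2$ bits are independent and fair. They are also independent of everything before the phase.

For large $k$, the conditional error moment is at most $C/p_k=C2^{km}/k$. Comparing $\hat X_t$ with $2^{k-1}$ therefore recovers each of these bits with error probability $o(1)$, uniformly as $k\to\infty$. The phase carries at most $R(k^2+k+1)+1$ link bits. Fano's inequality gives $k^2(1-o(1))\le R(k^2+k+1)+1$, so $R\ge1$. ∎

## References

[1] B. T. Bacinoglu, Y. Sun and E. Uysal, "On the trackability of stochastic processes," arXiv:2002.08142, 2020.

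[2] A. Sahai, *Anytime Information Theory*, Ph.D. dissertation, MIT, 2001.

[3] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[4] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[5] V. Kostina, Y. Peres, G. Ranade and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

[6] P. Minero, M. Franceschetti, S. Dey and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, no. 2, 2009.

[7] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, no. 5, 2008; arXiv:cs/0610138.

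[8] C. Kawan and S. Yüksel, "Metric and topological entropy bounds for optimal coding of stochastic dynamical systems," arXiv:1612.00564.

[9] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[10] C. Chang and A. Sahai, "The price of ignorance: The impact of side-information on delay for lossless source-coding," arXiv:0712.0873.

[11] F. Jelinek, "Buffer overflow in variable length coding of fixed rate sources," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

[12] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Springer, 2000.

[13] L. J. Lindsay and R. D. Mauldin, "Quantization dimension for conformal iterated function systems," *Nonlinearity*, vol. 15, 2002.

[14] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

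[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

[16] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[17] F. Przytycki and M. Urbański, *Conformal Fractals: Ergodic Theory Methods*, Cambridge University Press, 2010.
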